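# One Layer Suffices: Simpler Proofs for Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt and Ma proved that every critical point of a deep linear residual network is a global minimum, provided each weight matrix has spectral norm less than one. We prove this in a few sentences and without computing a derivative: the risk is convex in the last layer, and the last layer alone can produce every linear map.

We also give short, self-contained proofs of their other theoretical results. These are a lower bound on the gradient, the existence of small-norm solutions, and the finite-sample expressivity of ReLU residual networks.

## 1 Introduction

A residual layer computes $x+h(x)$, so small weights make it close to the identity map. Hardt and Ma [HM17] studied the benefit of this parameterization in the linear model
$$x\mapsto (I+A_\ell)\cdots(I+A_1)x .$$
Their main theorem says that the squared loss, although non-convex, has no suboptimal critical point in the region where all $\|A_i\|<1$.

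Their proof and the later ones known to us first derive a formula for the derivative of the loss, and then examine when it can vanish. This note shows that the formula is unnecessary.

### 1.1 Our contributions

**Critical points.** We prove the main theorem of [HM17] (Theorem 2.2) from two facts: $I+X$ is invertible when $\|X\|<1$, and a critical point of a convex function is a minimum. The proof needs no lemma and allows a singular data covariance. The accompanying gradient bound (Proposition 2.3) follows, with its original constant, from differentiating the scalar function $(1-t)^2$.

**Small-norm solutions.** To show that the region contains an optimum, Hardt and Ma factor the target into matrices within $(4\pi+3\gamma)/\ell$ of the identity, where $\gamma$ measures its conditioning. They divide the layers into five groups, and do not track the loss from rounding the group sizes. We use one formula for all layers. It needs no rounding and gives $(\pi+2\gamma)/\ell$ (Theorem 2.1).

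**Finite-sample expressivity.** We obtain their expressivity theorem by solving two triangular linear systems (Theorem 3.1). This removes the Johnson–Lindenstrauss projection and the random surrogate labels, and weakens the separation assumption to distinctness.

### 1.2 Related work

The original proof of Theorem 2.2 rewrites the risk as a Frobenius norm, computes its gradient, and bounds the gradient below using singular values. Yun, Sra and Jadbabaie [YSJ18] extend the theorem to a larger region by a similar estimate on the first or last layer. Charles and Papailiopoulos [CP18] also show that full-rank critical points are global minima.

The shortest earlier argument we know is the nondegenerate case in the proof of Theorem 3 of Laurent and von Brecht [LvB18]. It has three steps: derive the gradient in the last layer, cancel an injective matrix, and apply convexity. Our proof rests on the same invertibility and convexity. By applying convexity to the layer rather than to the product, it omits the derivation and the cancellation. The saving is necessarily modest, since that argument is already short. Convexity in a single layer is well known, and we claim no novelty for the statement.

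The remaining proofs adapt known ideas.

- The descent direction in Proposition 2.3 is the linear case of the one used by Bartlett, Evans and Long [BEL18]. They analyze it with the chain rule for Fréchet derivatives, whereas we evaluate the risk exactly along it.
- The factorization in Theorem 2.1 is the *balanced factorization* of Bartlett, Helmbold and Long [BHL18]. They introduced it to equalize singular values across layers, and applied it to matrices with positive definite symmetric part. We choose the roots to be real for every target of positive determinant, using the classical normal form of a rotation, and we bound the distance of each factor from the identity.
- Theorem 3.1 combines the triangular interpolation of Zhang et al. [ZBH+17] with the familiar device of accumulating a sum in a spare coordinate; see, for example, [KL20].

## 2 Landscape of linear residual networks

Let $x\in\mathbb R^d$ be a random vector with finite second moment matrix $\Sigma=\mathbb E[xx^\top]$. Let $y=Rx+\xi$, where $R\in\mathbb R^{d\times d}$ and $\xi\sim\mathcal N(0,I)$ is independent of $x$. For a tuple $A=(A_1,\dots,A_\ell)$ of real $d\times d$ matrices, define
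$$P(A)=(I+A_\ell)\cdots(I+A_1),\qquad f(A)=\mathbb E\,\|P(A)x-y\|^2 .$$
We write $\|\cdot\|$ for the spectral norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm. An empty product is $I$.

The first theorem says that deep networks have optimal weights of small norm. For invertible $R$, put $\gamma=\max\{|\log\sigma_{\max}(R)|,\,|\log\sigma_{\min}(R)|\}$.

**Theorem 2.1.** *If $\det R>0$ and $\ell\ge\gamma$, then $f$ has a global minimizer $A^\star$ with*
$$\max_i\|A_i^\star\|\le(\pi+2\gamma)/\ell .$$

This implies Theorem 2.1 of [HM17], which assumes $\ell\ge3\gamma$ and gives the bound $(4\pi+3\gamma)/\ell$. The proof is in Appendix A, and no other proof depends on it. The theorem explains the interest of the region
$$\mathcal B_\tau=\{A:\ \|A_i\|\le\tau\text{ for all }i\}.$$
We now come to the main theorem, in which $R$ and $\Sigma$ are unrestricted.

**Theorem 2.2** ([HM17, Theorem 2.2]). *If $\tau<1$, then every critical point of $f$ in $\mathcal B_\tau$ is a global minimum of $f$.*

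*Proof.* Let $A\in\mathcal B_\tau$ be critical. The matrix $M=(I+A_{\ell-1})\cdots(I+A_1)$ is invertible, because each $\|A_j\|<1$. The function
$$\varphi(X)=f(A_1,\dots,A_{\ell-1},X)=\mathbb E\,\|(I+X)Mx-y\|^2$$
is convex and has a critical point at $A_\ell$, so its least value is $\varphi(A_\ell)=f(A)$. As $X$ varies, $(I+X)M$ runs through all $d\times d$ matrices, so $\varphi$ takes every value that $f$ takes. Hence $f(A)$ is the least value of $f$. ∎

The proof never uses the model $y=Rx+\xi$. It applies unchanged to any differentiable convex function of $P(A)$.

Hardt and Ma deduce Theorem 2.2 from the following inequality, which is informative when $\Sigma$ is nonsingular. We did not need it, but it also follows from moving a single layer.

**Proposition 2.3** ([HM17, equation (2.3)]). *Let $\tau<1$ and $C_{\rm opt}=\min f$. Every $A\in\mathcal B_\tau$ satisfies*
$$\|\nabla f(A)\|_F^2\ \ge\ 4\ell\,(1-\tau)^{2\ell-2}\,\sigma_{\min}(\Sigma)\,\big(f(A)-C_{\rm opt}\big).$$

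*Proof.* Put $\Delta=R-P(A)$. The noise is centered and independent of $x$, so
$$f(A)=\mathbb E\|\Delta x\|^2+\mathbb E\|\xi\|^2. \tag{2.1}$$
Since $P(R-I,0,\dots,0)=R$, the last term is $C_{\rm opt}$. Thus the excess risk is
$$\varepsilon:=f(A)-C_{\rm opt}=\operatorname{tr}(\Delta\Sigma\Delta^\top)\ \ge\ \sigma_{\min}(\Sigma)\|\Delta\|_F^2 .$$
We may assume $\varepsilon>0$.

Fix $i$ and write $P(A)=L(I+A_i)M$, where $L$ and $M$ are the products of the later and earlier layers. Let $D=L^{-1}\Delta M^{-1}$. Replacing $A_i$ by $A_i+tD$ turns $\Delta$ into $(1-t)\Delta$, and so turns $\varepsilon$ into $(1-t)^2\varepsilon$. Differentiating at $t=0$ and applying Cauchy–Schwarz gives
$$2\varepsilon\le\|\nabla_{A_i}f(A)\|_F\,\|D\|_F. \tag{2.2}$$

Each $I+A_j$, and its transpose, multiplies the length of any vector by at least $1-\tau$. Applying this to columns and rows gives $\|\Delta\|_F=\|LDM\|_F\ge(1-\tau)^{\ell-1}\|D\|_F$. Therefore $\varepsilon\ge\mu\|D\|_F^2$, where $\mu=(1-\tau)^{2\ell-2}\sigma_{\min}(\Sigma)$. Squaring (2.2) and multiplying by $\mu$ now gives
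$$4\mu\varepsilon^2\le\|\nabla_{A_i}f(A)\|_F^2\;\varepsilon .$$
Divide by $\varepsilon$ and sum over $i$. ∎

## 3 Representational power of ReLU residual networks

The nonlinear architecture of [HM17], with width $k$ and $\ell$ residual blocks, is
$$
\begin{aligned}
h_0&=A_0x,\\
h_j&=h_{j-1}+V_j\,\mathrm{ReLU}(U_jh_{j-1}+s_j)\qquad(1\le j\le\ell),\\
\hat y&=V\,\mathrm{ReLU}(Uh_\ell+s).
\end{aligned}
$$
Here $A_0\in\mathbb R^{k\times d}$, $U_j,V_j\in\mathbb R^{k\times k}$, $U\in\mathbb R^{r\times k}$ and $V\in\mathbb R^{r\times r}$, and $s_j,s$ are bias vectors. Class $c\in\{1,\dots,r\}$ is encoded by the basis vector $e_c\in\mathbb R^r$.

**Theorem 3.1.** *Let $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ be distinct points with classes $c_1,\dots,c_n$. For every $k\ge2$, some network of width $k$ with $\ell=\lceil n/k\rceil$ blocks maps each $x^{(i)}$ to $e_{c_i}$.*

The network has $O(k(n+k+d+r)+r^2)$ parameters. Hardt and Ma assume $d,r\le n$. Taking $k$ of order $\log n$ then recovers their Theorem 3.2, with $O(n\log n+r^2)$ parameters. Taking $k=2$ gives $O(n+r^2)$.

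*Proof.* For real numbers $t_0<t_1<\dots<t_m$, the matrix
$$\big[\mathrm{ReLU}(t_i-t_{j-1})\big]_{i,j=1}^m \tag{3.1}$$
is triangular with positive diagonal, and hence invertible.

Choose $a\in\mathbb R^d$ orthogonal to none of the differences $x^{(i)}-x^{(j)}$, $i\ne j$. Order the data so that the numbers $t_i=\langle a,x^{(i)}\rangle$ increase, and pick $t_0<t_1$. By the invertibility of (3.1), there are weights $w_j$ with
$$\sum_{j=1}^n w_j\,\mathrm{ReLU}(t_i-t_{j-1})=c_i\qquad(1\le i\le n).$$

Let $A_0x=(\langle a,x\rangle,0,\dots,0)$. The residual blocks contain $\ell k\ge n$ ReLU units in total. For $j\le n$, let the $j$-th unit read the first coordinate $t$ and add $w_j\mathrm{ReLU}(t-t_{j-1})$ to the second coordinate. Give the other units zero weights. The first coordinate never changes, so on input $x^{(i)}$ the second coordinate of $h_\ell$ is $c_i$.

Finally, choose $U$ and $s$ so that a vector $h$ with second coordinate $c$ has
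$$\mathrm{ReLU}(Uh+s)=u_c:=\big(\mathrm{ReLU}(c-j+1)\big)_{j=1}^r .$$
The vectors $u_1,\dots,u_r$ are the rows of (3.1) for the numbers $0,1,\dots,r$, so they form a basis. Define $V$ by $Vu_c=e_c$. ∎

## 4 Conclusion

In Theorem 2.2, the only role of the identity parameterization is to keep the layers invertible. Once they are, the last layer poses a convex problem with the same optimal value as the whole network. The argument depends on that layer being free to realize every linear map, so it does not extend as it stands to nonlinear blocks of fixed width.

## A Deferred proof from Section 2

We need one classical fact about rotations, which we prove in full.

**Claim A.1.** *If $Q$ is real orthogonal with $\det Q=1$, then $Q=U^\ell$ for some real orthogonal $U$ with $\|U-I\|\le\pi/\ell$.*

*Proof.* The orthogonal complement of a $Q$-invariant subspace is invariant, so $\mathbb R^d$ is an orthogonal sum of minimal nonzero invariant subspaces. Each of these contains an eigenvector $v$ of the symmetric matrix $Q+Q^{-1}$, say with eigenvalue $\lambda$. Then $Q^2v=\lambda Qv-v$, so the subspace equals $\operatorname{span}\{v,Qv\}$ and is a line or a plane.

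On each plane $Q$ is a rotation, since a reflection would have an invariant line. On each line $Q=\pm1$. As $\det Q=1$, the lines with sign $-1$ pair up into planes rotated by $\pi$.

Take all the rotation angles in $[-\pi,\pi]$. Let $U$ rotate the same planes by $1/\ell$ times these angles and fix the remaining lines. Then $U^\ell=Q$, and the bound holds because a plane rotation by $\alpha$ moves a unit vector by at most $|\alpha|$. ∎

*Proof of Theorem 2.1.* Let $S=(R^\top R)^{1/(2\ell)}$. This symmetric matrix has eigenvalues in $[e^{-\gamma/\ell},e^{\gamma/\ell}]$. Since $\gamma/\ell\le1$, we get $\|S-I\|\le e^{\gamma/\ell}-1\le2\gamma/\ell$.

The matrix $RS^{-\ell}$ is orthogonal with positive determinant, so it equals $U^\ell$ with $U$ as in Claim A.1. Following [BHL18], set
$$I+A_j^\star=U^{j}\,S\,U^{1-j}\qquad(1\le j\le\ell).$$
The product telescopes to $P(A^\star)=U^\ell S^\ell=R$, so $A^\star$ is a global minimizer by (2.1). Moreover $A_j^\star=U^j(S-U^{-1})U^{1-j}$ and $U$ is orthogonal, so
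$$\|A_j^\star\|=\|S-U^{-1}\|\le\|S-I\|+\|U-I\|\le(2\gamma+\pi)/\ell .$$
∎
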